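\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Controllability from sets of nodes of positive density]{Controllability of semi-discrete stochastic parabolic equations with drift control on an arbitrary set of nodes of positive density}
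\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93B07, 60H15, 65M06}
\keywords{Semi-discrete stochastic parabolic equations, relaxed observability, measurable sets, frequency function}

\begin{abstract}
We study a linear stochastic parabolic equation, discretized by finite differences on the uniform grid of step $h$ in $(0,1)^n$, $n\ge2$. The diffusion is diagonal, Lipschitz and time-independent, and the lower order coefficients are random and bounded in suitable Lebesgue norms. One control acts in the noise term on the whole grid, and the other acts in the drift on a set of nodes. Lecaros, P\'erez and Prado proved $\phi$-null controllability, with remainder $e^{-c/h}$, when these nodes fill a fixed open set. We show that any set containing a fixed proportion of the nodes suffices, with a cost independent of $h$ and of the shape of the set. The remainder is $\exp(-cTh^{-2\alpha})$, for every $\alpha<2/3$ if $n=2$ and every $\alpha<1-\sqrt{1-2/n}$ if $n\ge3$. For a fixed open set it is $\exp(-cTh^{-2})$, and this power of $h$ is optimal in general. The proof shows that a Gaussian frequency function, averaged over its centers, decays like a power of the scale.
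\end{abstract}
\maketitle

\section{Introduction}

Throughout, $W$ is a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and $\mathbb F=\{\mathcal F_t\}_{t\ge0}$ is its augmented natural filtration. We write $L^2_{\mathbb F}(0,T;\cdot)$ for spaces of square integrable, progressively measurable processes.

Let $n\ge2$, $G=(0,1)^n$ and $G_0\subset G$. We are interested in the spatial discretization of
\begin{equation}\label{cont}
dy-\sum_{i=1}^n\partial_i(\gamma_i\partial_iy)\,dt=\Big(\sum_{i=1}^n\partial_i(a_{1i}y)+a_2y+\chi_{G_0}u\Big)dt+(a_3y+v)\,dW,
\end{equation}
with $y=0$ on $\partial G$ and controls $(u,v)$. Tang and Zhang \cite{TZ} proved null controllability for equations of this type on smooth domains, with $G_0$ open. The control $v$ can be dropped when the coefficients do not depend on $x$ \cite{Lu}, but not in general \cite{HL}. For many deterministic equations it is enough that $G_0$ has positive measure. See \cite{AEWZ} for the heat equation, \cite{BM}, which builds on \cite{LM}, for Lipschitz diffusion, and \cite{WZ} for bounded space-time potentials.

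We now describe the discrete setting. Let $h=1/(N+1)$ with $N\ge1$, and let $\M=G\cap h\mathbb Z^n$. Functions on $\M$ take the value zero at the boundary nodes. The difference and average operators are
\[
D_if(x)=\frac{f(x+\frac h2e_i)-f(x-\frac h2e_i)}h,\qquad A_if(x)=\frac{f(x+\frac h2e_i)+f(x-\frac h2e_i)}2 .
\]
For a set of nodes $\mathcal W$ we put $\|f\|^p_{L^p_h(\mathcal W)}=h^n\sum_{x\in\mathcal W}|f(x)|^p$. The norm and inner product of $L^2_h(\mathcal W)$ are written $\|\cdot\|_{\mathcal W}$ and $(\cdot,\cdot)_{\mathcal W}$. Also $\|f\|^2_{H^1_h}=\|f\|_\M^2+\sum_i\|D_if\|_{L^2_h}^2$, the last norms being taken over the midpoints of the edges. Given $\M_0\subset\M$, the semi-discrete system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dy-\sum_{i=1}^nD_i(\gamma_iD_iy)\,dt=\Big(\sum_{i=1}^nA_iD_i(a_{1i}y)+a_2y+\chi_{\M_0}u\Big)dt+(a_3y+v)\,dW\quad\text{in }\M\times(0,T),\\
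&y(0)=y_0\in L^2_{\mathcal F_0}(\Omega;L^2_h(\M)).
\end{aligned}\right.
\end{equation}

\medskip\noindent\textbf{Assumption.} For some $\Gamma\ge1$, each $\gamma_i:\overline G\to[\Gamma^{-1},\Gamma]$ is $\Gamma$-Lipschitz. The grid functions $a_{1i},a_2,a_3$ are real and progressively measurable, and for all $(t,\omega)$
\begin{equation}\label{hyp}
\|a_{1i}\|_{L_h^{2n}(\M)}\le\Gamma,\qquad\|a_2\|_{L_h^{2n/3}(\M)}\le\Gamma,\qquad\|a_3\|_{L_h^{2n}(\M)}\le\Gamma .
\end{equation}

System \eqref{sys} need not be null controllable. The obstruction is Kavian's example (see \cite{Zu,Bo}), adapted to the stochastic case in \cite{LPP}. Take $n=2$, $\gamma_i=1$ and $a_{1i}=a_2=0$. Let $\psi(jh,jh)=(-1)^j$, and let $\psi=0$ off the diagonal. Then $\sum_iD_i^2\psi=-4h^{-2}\psi$. If $\M_0$ misses the diagonal, the controls have no effect on $\E(y,\psi)_\M$. For $y_0=\psi$ this gives
\begin{equation}\label{kav}
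\E\|y(T)\|_\M^2\ge e^{-8T/h^2}\|y_0\|_\M^2 .
\end{equation}

\begin{definition}
Let $\phi(h)\to0$ as $h\to0$. System \eqref{sys} is \emph{$\phi$-null controllable} at time $T$ if there is $C_T$ such that, for all small $h$ and all $y_0$, some controls $u\in L^2_{\mathbb F}(0,T;L^2_h(\M_0))$ and $v\in L^2_{\mathbb F}(0,T;L^2_h(\M))$ give
\begin{equation}\label{goal}
\E\int_0^T\big(\|u\|_{\M_0}^2+\|v\|_\M^2\big)dt\le C_T\,\E\|y_0\|_\M^2,\qquad\E\|y(T)\|_\M^2\le C_T\,\phi(h)\,\E\|y_0\|_\M^2 .
\end{equation}
\end{definition}

Lecaros, P\'erez and Prado \cite{LPP} proved this property for $\M_0=G_0\cap\M$ with $G_0$ a fixed open set. Their Carleman estimate gives a remainder of size $e^{-c/h}$, like the deterministic one of Boyer and Le Rousseau \cite{BL}. They treat semilinear equations in \cite{LPP2}. For autonomous deterministic equations, spectral inequalities give the remainder $e^{-c/h^2}$, from open sets \cite{BHL} and from equidistributed sets on $h\mathbb Z^n$ \cite{BJW}. For fully discrete schemes see \cite{LW1}, and for exact uniform controllability when $n=1$ see \cite{LW2}. In all the multidimensional results just quoted, the control set contains every node of a ball whose radius does not depend on $h$.

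Our aim is to remove that requirement. The following notion covers both open sets and arbitrary sets of nodes.

\begin{definition}
Let $\delta>0$ and $h\le\rho\le1$. We call $\M_0$ a \emph{$(\delta,\rho)$-set} if the union of its cells,
\[
\widehat\M_0=\bigcup_{x\in\M_0}\big(x+[-\tfrac h2,\tfrac h2)^n\big),
\]
contains pairwise disjoint open cubes of side $\rho$ whose total volume is at least $\delta$.
\end{definition}

\begin{theorem}\label{main}
Put $\alpha_2=2/3$, and $\alpha_n=1-\sqrt{1-2/n}$ for $n\ge3$. Let $0<\alpha<\alpha_n$ and $\delta>0$, and suppose that the Assumption holds. There are $C,c>0$, depending only on $n,\Gamma,\alpha,\delta$, with the following property. For all $T>0$, all $h$, all $\rho\in[h,1]$, every $(\delta,\rho)$-set $\M_0$ and every $y_0$, there are controls $(u,v)$ for \eqref{sys} such that \eqref{goal} holds with
\begin{equation}\label{rate}
C_T=e^{C(T+1/T)},\qquad\phi=\exp\big(-cT\rho^{2-2\alpha}h^{-2}\big).
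\end{equation}
\end{theorem}

This strengthens the controllability theorem of \cite{LPP} in three respects.

First, every set with $h^n\#\M_0\ge\delta$ is a $(\delta,h)$-set. So it is an admissible control set, with $\phi=\exp(-cTh^{-2\alpha})$, however it varies with $h$. An example is the set of nodes whose cells lie at least half in a given measurable set of positive measure. Positive density is also necessary when $a_{1i}=a_2=0$ (Corollary \ref{nec}). For $n=2$ the remainder for arbitrary sets is smaller than the one obtained in \cite{LPP} for open sets, since we may take $2\alpha>1$. For $n\ge3$ we have $2/n<2\alpha_n<1$, so it is larger. In every dimension it is smaller once $\rho\ge h^{1/2}$.

Second, if $G_0$ is open and nonempty, then for small $h$ the set $G_0\cap\M$ is a $(\delta,\rho)$-set with fixed $\delta$ and $\rho$. The remainder becomes $e^{-cT/h^2}$, and by \eqref{kav} this power of $h$ cannot be improved.

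Third, the constants in \cite{LPP} depend on the grid norms of $a_{1i}$ in $W^{1,\infty}$, of $a_2$ in $L^{n^*}$ with $n^*\ge n$, and of $a_3$ in $L^\infty$. Each condition in \eqref{hyp} is weaker.

The continuous arguments for measurable sets use analyticity, or doubling inequalities at all small scales. For the constant coefficient lattice Laplacian one can still use approximation by polynomials \cite{BLMS}. With our coefficients there is no analyticity, and a discrete solution may vanish on a whole ball. We use instead a frequency function with Gaussian weight, in the tradition of \cite{GL,Po}. The main new step is a lower bound for its derivative in terms of the covariance of the weighted measure (Lemma \ref{var}). Up to small errors, the trace of this covariance is $n$ plus a divergence with respect to the center of the Gaussian. It follows that at most centers the frequency decays fast enough for the grid to resolve the solution.

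Section \ref{s2} proves a weighted estimate, which replaces the Carleman estimate of \cite{LPP}. Section \ref{s3} derives the observability inequality and Theorem \ref{main}, and Section \ref{s4} lists open questions. The proofs of four technical lemmas are given in Appendices \ref{aA} and \ref{aB}.

\section{The semi-discrete weighted estimate}\label{s2}

In this section $a_{1i}$ and $a_2$ are deterministic, measurable in $t\in\R$, and satisfy \eqref{hyp}. Here and in the appendices, $y$ and $z$ denote points of $\R^n$. We set
\[
\cL=\cL_0+\mathcal B,\qquad\cL_0f=\sum_iD_i(\gamma_iD_if),\qquad\mathcal Bf=-\sum_ia_{1i}A_iD_if+a_2f,
\]
so that the drift operator of \eqref{sys} is $\cL^*$. For $\lambda\ge1$ our weight is
\[
\beta(t)=\lambda\sqrt{1+\lambda^2t^2},\qquad\text{which satisfies }|\beta'|\le\lambda^2,\quad|\beta''|\le\lambda^3 .
\]

\begin{theorem}\label{weighted}
Let $0<\alpha<\alpha_n$ and $\delta>0$. There are $C,c>0$ and $\lambda_1\ge1$, depending only on $n,\Gamma,\alpha,\delta$, such that
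\[
\int_\R e^{-2\beta}\|w\|_\M^2\,dt\le e^{C\lambda}\int_\R e^{-2\beta}\big(\|w\|_{\M_0}^2+\|\partial_tw-\cL w\|_\M^2\big)dt
\]
for every $(\delta,\rho)$-set $\M_0$, all $\lambda_1\le\lambda\le c\rho^{1-\alpha}/h$, and every real, compactly supported $w\in H^1(\R;L^2_h(\M))$.
\end{theorem}

The proof has five steps. We change the unknown (Section \ref{ss1}) and study the conjugated operator at a small scale (Section \ref{ss2}). We then estimate the frequency function (Section \ref{ss3}), average over its centers (Section \ref{ss4}), and go back to $w$ (Section \ref{ss5}).

\subsection{Change of unknown}\label{ss1}

Extend $w$ oddly across all hyperplanes $x_j\in\mathbb Z$. Extend $\gamma_i$ and $a_2$ evenly, and extend $a_{1i}$ oddly in $x_i$ and evenly in the other variables. On the hyperplanes put $a_{1i}=a_2=0$. Then $\cL$ commutes with the extension, and all functions are defined on $\T=\R^n/2\mathbb Z^n$.

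We regard grid functions as functions on $\R^n$ that are constant on the cells. In $\cL_0$ we accordingly replace $\gamma_i$ by the function $\gamma_i^h$ that is constant on the cells centered at $h\mathbb Z^n+\frac h2e_i$ and equals $\gamma_i$ at those centers. Thus $|\gamma_i^h-\gamma_i|\le Ch$, and the difference equations hold almost everywhere in $\R^n$.

Let $\cH=L^2(\R_t;\mathbb C)$, with norm $|\cdot|$. From now on in this section, $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\R^n;\cH)$, and $\|g\|_\kappa^2=\kappa^2\|g\|^2+\sum_i\|D_ig\|^2$. Put $F=e^{-\beta}(\partial_tw-\cL w)$, choose any $\varsigma>e^\lambda\|F\|_{L^2(\T;\cH)}$, and define
\[
U=e^{-\beta}w+\ii\varsigma\,\frac{e^{-\beta}}{|e^{-\beta}|},\qquad\cT=\partial_t+\beta',\qquad d\mu=|U(x)|^2dx .
\]
The imaginary part of $U$ is annihilated by $\cT$ and by $\cL_0$. Hence
\begin{equation}\label{eqU}
\cT U-\cL_0U=\mathcal B\re U+F,\qquad|U(x)|\ge\varsigma .
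\end{equation}
The lower bound lets us treat $F$ as a lower order term. For $f\in H^1(\R)$, integration by parts gives
\begin{equation}\label{normal}
\cT f+\cT^*f=2\beta'f,\qquad|\cT^*f|^2-|\cT f|^2=2(\beta''f,f)_\cH .
\end{equation}
We write $\mu(\T)$ for the mass of one period. Our goal is
\begin{equation}\label{mass}
\mu(\widehat\M_0)\ge e^{-C\lambda}\mu(\T).
\end{equation}
The equation enters only through the following lemma, proved in Appendix \ref{aA}.

\begin{lemma}\label{local}
There are $\lambda_0\ge1$ and $C$, depending on $n$ and $\Gamma$, with the following property. Let $\lambda\ge\lambda_0$, $\bar x,\eta\in\R^n$, $e^{-\lambda/n}\le\ell\le1$ and $\max(\lambda,|\eta|,1/\ell)\le\kappa\le1/(10h)$. Put
\[
\mathsf e=e^{\eta\cdot(x-\bar x)},\qquad\cN=\|\mathsf eU\|_{L^2(B(\bar x,2\ell))},\qquad\bar\cL=\sum_i\gamma_i(\bar x)D_i^2 .
\]
Then, for each $i$ and all $g\in L^2(\R^n;\cH)$ supported in $B(\bar x,\ell/2)$,
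\begin{align}
\|\mathsf eD_iU\|_{L^2(B(\bar x,\ell))}&\le C\kappa\cN,\label{cacc}\\
|(\mathsf e(\cT-\bar\cL)U,g)|&\le C(\ell\kappa+\kappa^{1/2})\,\cN\,\|g\|_\kappa.\label{freeze}
\end{align}
\end{lemma}

We assume $\lambda\ge\lambda_0$ from now on.

\subsection{The conjugated operator}\label{ss2}

Several lemmas are proved by contradiction. In them we consider sequences of data $h,\lambda,\gamma_i,a_{1i},a_2,U$, with $n$ and $\Gamma$ fixed. We omit the index of the sequence and pass to subsequences freely.

Take such a sequence, together with points $\bar x$, vectors $\eta$ and numbers $s>0$ satisfying
\begin{equation}\label{regime}
s|\eta|\to0,\qquad s|\eta|^2\to\infty,\qquad h|\eta|\to0,\qquad\lambda/|\eta|\to0,\qquad s\ge e^{-2\lambda/n}.
\end{equation}
Define coordinates $z$, a number $k>0$ and a unit vector $\nu$ by
\begin{equation}\label{coord}
x_i=\bar x_i+\sqrt{s\gamma_i(\bar x)}\,z_i,\qquad\eta\cdot(x-\bar x)=k\,\nu\cdot z .
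\end{equation}
Then $s\to0$ and $k\asymp\sqrt s\,|\eta|\to\infty$. We may assume that $\nu$ converges. In limiting formulas $\nu$ stands for its limit.

\begin{lemma}\label{limit}
Assume \eqref{regime}. Let $V$ be a constant multiple of $e^{k\nu\cdot z}U$, where the constant may vary along the sequence. Suppose that $|V|^2dz$ converges vaguely to a Radon measure $\mathfrak m$. Then $\mathfrak m$ is the first marginal of a measure $\mathfrak M\ge0$ on $\R^n_z\times\mathbb S^{n-1}_\xi$ such that, with $\cZ=(\nu-\ii\xi)\cdot\nabla_z$,
\begin{equation}\label{horm}
\int\big(2\cZ\bar\cZ\Phi+2\re\cZ d-|d|^2\big)e^{2\Phi}\,d\mathfrak M\le0 .
\end{equation}
Here $\Phi(z)$ is any real smooth function with bounded Hessian and $\int(1+|z|^2)e^{2\Phi}d\mathfrak m<\infty$, and $d=\mathbf d(\xi)\cdot z$ with any $\mathbf d\in C^\infty(\mathbb S^{n-1};\mathbb C^n)$.
\end{lemma}

Note that $\cZ\bar\cZ=(\nu\cdot\nabla)^2+(\xi\cdot\nabla)^2$. For $d=0$, \eqref{horm} is a limiting form of H\"ormander's pseudoconvexity estimate \cite[Chapter VIII]{Ho}.

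\begin{proof}
For $f=f_0(z)f_1(\xi)$ with $f_0,f_1\in C_c^\infty(\R^n)$, put $V_f=f_1(-\ii\nabla/k)(f_0V)$, and extend this linearly to finite sums. The sequence $V$ is bounded in $L^2_{\rm loc}(\R^n;\cH)$. It therefore has a semiclassical measure \cite{Ge}, in whose construction $t$ is only a parameter. That is, there is a Radon measure $\mathfrak M\ge0$ on $\R^{2n}$ such that, along a subsequence,
\[
(V_f,V_g)\to\int f\bar g\,d\mathfrak M\qquad\text{for all such }f,g.
\]

We use Lemma \ref{local} with $\kappa=|\eta|$ and with $\ell$ a large fixed multiple of $\sqrt s$. Since $U$ is constant on cells, \eqref{cacc} gives
\[
\|(f_0V)(\cdot+\sigma)-f_0V\|\le Ck\big(|\sigma|+h/\sqrt s\big)=Ck|\sigma|+o(1)\qquad\text{for }|\sigma|\le1/k .
\]
Let $R\ge1$. Square this, average over $|\sigma|\le1/(Rk)$ and apply Plancherel's theorem. The squared norm of the part of $f_0V$ at frequencies above $Rk$ is then at most $CR^{-2}+o(1)$. So no mass escapes to $\xi=\infty$, and the first marginal of $\mathfrak M$ is $\mathfrak m$.

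Put $h_i=h/\sqrt{s\gamma_i(\bar x)}$, so that $h_ik\to0$. The conjugated operator is
\[
P=\frac s{2k}\,e^{k\nu\cdot z}(\cT-\bar\cL)e^{-k\nu\cdot z}=\frac{s\cT-S}{2k},\qquad S=\sum_i\frac{2\cosh\big(h_i(\partial_{z_i}-k\nu_i)\big)-2}{h_i^2},
\]
where $e^{h_i\partial_{z_i}}$ is translation by $h_ie_i$. It commutes with Fourier multipliers in $z$. By Taylor's formula for $f_0$,
\[
[P,f_0]V=\sum_i\frac{\sinh\big(h_i(k\nu_i-\partial_{z_i})\big)}{h_ik}\big((\partial_if_0)V\big)+O_{L^2}(1/k).
\]
At frequency $k\xi$ the $i$-th multiplier tends to $\nu_i-\ii\xi_i$, locally uniformly in $\xi$.

Next, test \eqref{freeze} with $g=\bar f_0\,\bar f_1(-\ii\nabla/k)g_0$, where $g_0\in L^2$ is arbitrary. Then $\|g\|_\kappa\le C|\eta|\,\|g_0\|$, and we get
\[
\|f_1(-\ii\nabla/k)(f_0PV)\|\le C\frac sk\big(\sqrt s\,|\eta|+|\eta|^{1/2}\big)|\eta|\le C\big(s|\eta|+(s|\eta|)^{1/2}\big)\to0 .
\]
Together, the last two displays show that
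\begin{equation}\label{PV}
PV_f=V_{\cZ f}+o(1)\quad\text{in }L^2 .
\end{equation}

The operator $S$ is bounded and normal, and it commutes with $\cT$ and $\cT^*$. By \eqref{normal},
\begin{equation}\label{PP}
\big|\,\|P^*V_f\|^2-\|PV_f\|^2\big|\le Cs^2\lambda^3/k^2\le Cs|\eta|\,(\lambda/|\eta|)^3\to0 .
\end{equation}
In particular $k^{-1}(P+P^*)V_f\to0$. Now $k^{-1}(P+P^*)=k^{-2}\big(s\beta'-\frac12(S+S^*)\big)$. The first term tends to zero uniformly, and the symbol of the second at frequency $k\xi$ tends to $|\xi|^2-1$. Hence $\int|f|^2(|\xi|^2-1)^2d\mathfrak M=0$, so $\mathfrak M$ is carried by $|\xi|=1$.

Finally, $(PV_g,V_f)=(V_g,P^*V_f)$. With \eqref{PV} and \eqref{PP} this yields
\[
2\re\int\bar f\,\cZ g\,d\mathfrak M\le\int\big(|\cZ f|^2+|g|^2\big)d\mathfrak M .
\]
Take $f=\chi(z/R)e^\Phi$ and $g=(\bar\cZ\Phi+d)f$, where $\chi$ is a real cutoff equal to one near the origin. The terms containing derivatives of $\chi$ are bounded by $CR^{-1}(1+|z|)e^{2\Phi}$. The terms $2|\cZ\Phi|^2$ and $2\re(d\,\cZ\Phi)$ occur on both sides and cancel. Letting $R\to\infty$ gives \eqref{horm}.
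\end{proof}

A first consequence is a lower bound for the mass of balls of fixed size. It uses the usual Carleman weight and is proved in Appendix \ref{aB}.

\begin{lemma}\label{balls}
For each $r\in(0,1]$ there is $C_r=C_r(n,\Gamma)$ such that $\mu(B(y,r))\ge e^{-C_r\lambda}\mu(\T)$ for all $y$, provided $C_r\le\lambda\le1/(C_rh)$.
\end{lemma}

\subsection{An estimate for the frequency function}\label{ss3}

For $y\in\R^n$ and $s>0$ put
\[
X_i=\frac{x_i-y_i}{\sqrt{s\gamma_i(y)}},\qquad H(y,s)=\int_{\R^n}e^{-|X|^2/2}\,d\mu(x).
\]
Let $\langle\cdot\rangle$, $\Var$ and $\Cov$ refer to the probability measure $H^{-1}e^{-|X|^2/2}\mu$. Define
\[
m=\langle|X|^2\rangle,\qquad\cV=\frac{\Var(|X|^2)}{2m},\qquad\Sigma=\sum_i\Var(X_i),\qquad\mathbf b=\langle x\rangle-y .
\]
These functions are periodic in $y$ and locally Lipschitz in $(y,s)$. We call $m$ the frequency. Differentiation gives
\begin{equation}\label{ds}
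s\,\partial_s\log H=\frac m2,\qquad s\,\partial_s\log m=\cV-1 .
\end{equation}
In particular, $sm$ is nondecreasing in $s$.

\begin{lemma}\label{var}
Let $0<p\le1/4$ and $\epsilon>0$. There is $L=L(n,\Gamma,p,\epsilon)\ge1$ such that
\[
\cV+p\Sigma\ge1+p+\sqrt{p(2+p)}-\epsilon
\]
at every $(y,s)$ where $s\ge e^{-2\lambda/n}$, $sm\le1/L$ and $L(1+\lambda^2s)\le m\le s/(Lh^2)$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails along a sequence with $L\to\infty$. Then $\Sigma$ is bounded, $m\to\infty$, and $|\langle X\rangle|^2=m-\Sigma\sim m$. Take $\bar x=\langle x\rangle$, and let $\eta$ be the gradient of $x\mapsto-|X|^2/4$ at $\bar x$. Then $|\eta|\asymp\sqrt{m/s}$, so \eqref{regime} holds. Since $|\bar x-y|\le C\sqrt{sm}\to0$, in the coordinates \eqref{coord} we have
\[
X=\langle X\rangle+Jz,\qquad J=\operatorname{diag}\sqrt{\gamma_i(\bar x)/\gamma_i(y)}\to I,\qquad2k\nu=-J\langle X\rangle,\qquad4k^2/m\to1 .
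\]
The laws of $z$ have bounded second moments. We may assume that they converge weakly to a probability measure $\pi$, which has finite second moment. They are multiples of $e^{-|Jz|^2/2}e^{2k\nu\cdot z}|U|^2dz$. Thus Lemma \ref{limit} applies with $\mathfrak m=e^{|z|^2/2}\pi$. Moreover $|X|^2-m=-4k\,\nu\cdot z+|Jz|^2-\Sigma$. By lower semicontinuity,
\begin{equation}\label{fatou}
\liminf(\cV+p\Sigma)\ge\int Q\,d\pi,\qquad Q(z)=2(\nu\cdot z)^2+p|z|^2 .
\end{equation}

Put $p_1=\sqrt{2+p}$ and $p_2=\sqrt p$, so that $p_1\ge3p_2$. For $\xi\in\mathbb S^{n-1}$ write $\xi=\xi_\nu\nu+\xi'$ with $\xi'\perp\nu$, and set $d_0=(p_1\nu+\ii p_2\xi')\cdot z$. Then $|d_0|^2\le Q$. Also $\cZ d_0=p_1(1-\ii\xi_\nu)+p_2(1-\xi_\nu^2)$, and hence
\[
|\cZ d_0|^2\ge(p_1+p_2)^2+\xi_\nu^2\,(p_1^2-2p_1p_2-2p_2^2)\ge(p_1+p_2)^2 .
\]
Apply \eqref{horm} with $\Phi=-|z|^2/4$ and $d=2d_0/\cZ d_0$. Here $\cZ\bar\cZ\Phi=-1$ and $\cZ d=2$, so
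\[
2\le\int|d|^2e^{2\Phi}d\mathfrak M\le\frac4{(p_1+p_2)^2}\int Q\,d\pi .
\]
Thus $\int Q\,d\pi\ge(p_1+p_2)^2/2=1+p+\sqrt{p(2+p)}$. By \eqref{fatou}, this contradicts the choice of the sequence.
\end{proof}

For a Gaussian with fixed covariance, the derivative of the barycenter $\langle x\rangle$ with respect to the center is given by the covariance of the weighted measure. This classical identity also underlies stochastic localization \cite{El}. Appendix \ref{aB} proves the following version for variable $\gamma_i$.

\begin{lemma}\label{center}
There is $C_0=C_0(n,\Gamma)$, and for each $r\in(0,1]$ there is $c_r=c_r(n,\Gamma)>0$, with the following property. If $1/c_r\le\lambda\le c_r/h$ and $s\le c_r/\lambda$, then $H\ge e^{-\Gamma/s}\mu(\T)$ and $sm\le C_0r^2$ for all $y$. Moreover, for almost every $y$,
\[
\dv_y\mathbf b\ge\Sigma-n-C_0r(1+\Sigma),\qquad|\mathbf b\cdot\nabla_y\log m|\le C_0(1+\Sigma+\cV).
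\]
\end{lemma}

\subsection{Averaging over the centers}\label{ss4}

Set $p=1/4$ if $n=2$, and $p=(n-1)/\sqrt{n(n-2)}-1<1/4$ if $n\ge3$. Let
\[
\Theta=\sqrt{p(2+p)}-(n-1)p .
\]
Then $\Theta=1/2$ for $n=2$, and $\Theta=n-1-\sqrt{n(n-2)}$ for $n\ge3$. In both cases
\begin{equation}\label{Theta}
\frac{2\Theta}{1+\Theta}=\alpha_n,\qquad0<\Theta\le\frac12,\qquad\Theta+np=p+\sqrt{p(2+p)}\le1 .
\end{equation}
Put $\theta=\alpha/(2-\alpha)<\Theta$ and $\epsilon=(\Theta-\theta)/3$, and take $L$ from Lemma \ref{var}. Fix $r,q\in(0,1)$ with $C_0(r+q)\le\epsilon/3$ and $C_0r^2\le1/L$. Let $c_1=\min(c_r,(2L)^{-1/2})$, and define
\[
s_0=\frac{c_1}\lambda,\qquad s_j=2^{-j}s_0,\qquad m_-(s)=\frac1{s_0}\Big(\frac s{s_0}\Big)^\theta,\qquad m_+(s)=\frac s{Lh^2}.
\]
The function $m_-$ is the rate of decay we want for $m$. Above $m_+$, Lemma \ref{var} gives no information.

\begin{proposition}\label{decay}
For each $\delta'>0$ there are $K,C\ge1$, depending only on $n,\Gamma,\alpha,\delta'$, with the following property. Let $C\le\lambda\le1/(Ch)$, and let $s_*=s_{j_*}$, $j_*\ge0$, satisfy
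\begin{equation}\label{stop}
2L\le m_-(s_*)<m_+(s_*)/K .
\end{equation}
Then $s_*\ge e^{-2\lambda/n}$. Moreover, for all $y\in\T$ outside a set of measure at most $\delta'$,
\begin{equation}\label{good}
m(y,s_*)\le Km_-(s_*),\qquad H(y,s_*)\ge e^{-C\lambda}\mu(\T).
\end{equation}
\end{proposition}

\begin{proof}
Let $s_*\le s\le s_0$. Then $2L\le m_-<m_+$ and $m_-/s\ge s_0^{-2}\ge2L\lambda^2$, so $m_-\ge L(1+\lambda^2s)$. Since $m_-\ge1$, we also have $s\ge s_0^{1+1/\theta}\ge e^{-2\lambda/n}$ for large $\lambda$. By Lemma \ref{center}, $sm\le1/L$. Thus Lemma \ref{var} and \eqref{Theta} give
\begin{equation}\label{gain}
\cV+p\Sigma\ge1+np+\Theta-\epsilon\qquad\text{wherever }m_-\le m\le m_+ .
\end{equation}
Consider the Lipschitz function $\Psi$ and the quantity $\mathcal I$ defined by
\[
\Psi=\Big(\frac{\min(\max(m,m_-),m_+)}{m_-}\Big)^q,\qquad\mathcal I=\frac sq\,\partial_s\Psi+p\dv_y(\Psi\mathbf b).
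\]
The derivatives of two Lipschitz functions agree almost everywhere on the set where the functions agree. So we may estimate $\mathcal I$ separately on three sets, using \eqref{ds} and Lemma \ref{center}.

Where $m_-<m<m_+$,
\[
\frac{\mathcal I}\Psi=\cV-1-\theta+p\dv\mathbf b+pq\,\mathbf b\cdot\nabla\log m\ge\cV+p\Sigma-1-np-\theta-\frac\epsilon3(1+\cV+p\Sigma).
\]
The last expression increases with $\cV+p\Sigma$, and the right side of \eqref{gain} is at most $2$. Hence $\mathcal I/\Psi\ge\Theta-\theta-2\epsilon=\epsilon$.

Where $m\ge m_+$, the function $\Psi$ equals $(m_+/m_-)^q$. By $\Sigma\ge0$ and \eqref{Theta},
\[
\mathcal I/\Psi=1-\theta+p\dv\mathbf b\ge1-\theta-np-\epsilon/3\ge\epsilon .
\]

Where $m\le m_-$, we have $\Psi=1$ and $\mathcal I=p\dv\mathbf b\ge-1-\epsilon/3\ge\epsilon-2$.

In all cases $\mathcal I\ge\epsilon\Psi-2$. The divergence integrates to zero over $\T$, so the mean $\bar\Psi(s)$ of $\Psi$ over $\T$ satisfies $s\bar\Psi'\ge q(\epsilon\bar\Psi-2)$. Therefore $s^{-q\epsilon}(\bar\Psi-2/\epsilon)$ is nondecreasing. Since $m(y,s_0)\le1/s_0=m_-(s_0)$, we have $\bar\Psi(s_0)=1$. It follows that $\bar\Psi\le2/\epsilon$ on $[s_*,s_0]$.

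For $0\le j\le j_*$ let $K_j=K\,2^{\frac\theta2\min(j,j_*-j)}$. The ratio $m_+/m_-$ is a multiple of $s^{1-\theta}$, and $\theta/2\le1-\theta$. So \eqref{stop} gives $K_jm_-(s_j)<m_+(s_j)$. Thus $m(y,s_j)>K_jm_-(s_j)$ implies $\Psi(y,s_j)>K_j^q$. By Markov's inequality, the set of $y$ for which this happens for some $j$ has measure at most
\[
2^{n+1}\epsilon^{-1}\sum_jK_j^{-q}\le C(n,\Gamma,\alpha)K^{-q}.
\]
We choose $K$ so that this is at most $\delta'$.

For every other $y$, the first inequality in \eqref{good} holds. As $sm$ is nondecreasing, $m(y,s)\le2m(y,s_j)$ on $[s_{j+1},s_j]$. Hence \eqref{ds} gives
\[
\log\frac{H(y,s_0)}{H(y,s_*)}\le\sum_{j<j_*}m(y,s_j)\le\frac K{s_0}\sum_{j\ge0}2^{-j\theta/2}\le C\lambda .
\]
Since $H(y,s_0)\ge e^{-\Gamma/s_0}\mu(\T)$, the second inequality follows.
\end{proof}

\subsection{Return to the original unknown}\label{ss5}

The last lemma treats points where the frequency is bounded. Its proof is in Appendix \ref{aB}.

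\begin{lemma}\label{bounded}
Given $M,\delta'>0$, there is $\epsilon_0=\epsilon_0(n,\Gamma,M,\delta')>0$ with the following property. Suppose that $s\ge e^{-2\lambda/n}$, $h^2/s\le\epsilon_0$, $\lambda^2s\le\epsilon_0$ and $m(y,s)\le M$. Then $\mu(E)\ge\epsilon_0H(y,s)$ for every measurable $E\subset B(y,\sqrt s)$ with $|E|\ge\delta'|B(y,\sqrt s)|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{weighted}]
Let $\delta'=2^{-n-1}\delta$, and take $K$ from Proposition \ref{decay}. Put $R(s)=\sqrt{s\,m_-(s)}=(s/s_0)^{(1+\theta)/2}$. Since $\alpha=2\theta/(1+\theta)$,
\[
m_-=R^\alpha/s_0,\qquad m_-/s=R^{2\alpha-2}/s_0^2 .
\]
Let $R_1=\rho/(12\sqrt{\Gamma K})$ and $R_2=(2Ls_0)^{1/\alpha}$. Both are less than one if $\lambda_1$ is large. Let $s_*$ be the smallest $s_j$ with $R(s_j)\ge\max(R_1,R_2)$. Then $R(s_*)\le2\max(R_1,R_2)$ and $m_-(s_*)\ge2L$. The hypothesis $\lambda\le c\rho^{1-\alpha}/h$ gives
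\begin{equation}\label{mesh}
\frac{h^2m_-(s_*)}{s_*}\le\frac{h^2\lambda^2}{c_1^2}R_1^{2\alpha-2}\le\frac{144\,\Gamma K}{c_1^2}\,c^2 .
\end{equation}
So \eqref{stop} holds if $c$ is small, and Proposition \ref{decay} applies. We distinguish two cases.

\emph{Case $R_1\ge R_2$.} Shrink the cubes of side $\rho$ in $\widehat\M_0$ by a factor two about their centers. The new cubes have total volume at least $2^{-n}\delta>\delta'$, so one of them contains a point $y$ satisfying \eqref{good}. At $(y,s_*)$,
\[
\langle|x-y|^2\rangle\le\Gamma s_*m\le4\Gamma KR_1^2=\rho^2/36 .
\]
Since $B(y,\rho/4)\subset\widehat\M_0$, Chebyshev's inequality gives $\mu(\widehat\M_0)\ge H(y,s_*)/2$.

\emph{Case $R_1<R_2$.} The proportion of $B(y,\sqrt{s_*})\subset\T$ occupied by $\widehat\M_0$ is at most one, and its integral over $y\in\T$ is at least $\delta$. So it is at least $\delta'$ on a set of measure at least $\delta/2>\delta'$. This set contains a point $y$ satisfying \eqref{good}. Now $m_-(s_*)\le4L$, so $m(y,s_*)\le4KL$ and
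\[
\lambda^2s_*=c_1^2\,m_-(s_*)R(s_*)^{2-2\alpha}\le4L(2R_2)^{2-2\alpha}.
\]
The right side is small if $\lambda_1$ is large. By \eqref{mesh}, $h^2/s_*$ is small if $c$ is small. Lemma \ref{bounded} with $M=4KL$ then gives $\mu(\widehat\M_0)\ge\epsilon_0H(y,s_*)$.

In both cases \eqref{mass} follows from \eqref{good}. Finally,
\[
\mu(\T)\ge\int_\R e^{-2\beta}\|w\|_\M^2dt,\qquad\mu(\widehat\M_0)\le\int_\R e^{-2\beta}\|w\|_{\M_0}^2dt+\varsigma^2 .
\]
We let $\varsigma^2$ decrease to $2^ne^{2\lambda}\int e^{-2\beta}\|\partial_tw-\cL w\|_\M^2dt$, and the theorem follows.
\end{proof}

\section{Observability and controllability}\label{s3}

We first prove a relaxed observability inequality for each sample point, and then construct adapted controls. Lemma \ref{sob}, with a large fixed $\kappa$, gives
\begin{equation}\label{energy}
(\cL f,f)_\M\le-\frac1{2\Gamma}\|f\|^2_{H^1_h}+C\|f\|_\M^2,\qquad|(\cL f,f)_\M|+\|a_3f\|_\M^2\le C\|f\|_{H^1_h}^2 .
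\end{equation}

\subsection{Observability of the adjoint equation}

\begin{theorem}\label{obs}
Under the hypotheses of Theorem \ref{main}, and with $C_T$ and $\phi$ of the form \eqref{rate}, the following holds for each fixed $\omega$. Every solution of $\partial_tz+\cL z=0$ in $\M\times(0,T)$ satisfies
\[
\|z(0)\|_\M^2\le C_T\Big(\int_0^T\|z\|_{\M_0}^2dt+\phi\,\|z(T)\|_\M^2\Big).
\]
\end{theorem}

\begin{proof}
Extend $a_{1i}$ and $a_2$ by zero outside $(0,T)$. Replace $z$ by $e^{Ct}z$ and $a_2$ by $a_2-C$. This increases $\Gamma$ by a constant and costs a factor $e^{2CT}$. By \eqref{energy} we may then assume that $\|z(t)\|_\M$ is nondecreasing.

Let $\lambda^*=c\rho^{1-\alpha}/h$ be the upper limit in Theorem \ref{weighted}. Let $\lambda_1\le\lambda\le\lambda^*$, $K\ge4$ and $I=[t',t'+K/\lambda]\subset[0,T]$. Apply that theorem to $w(t)=\chi(t)z(t'+K/(2\lambda)-t)$, with the correspondingly reflected coefficients. Here $0\le\chi\le1$ equals one for $|t|\le K/(4\lambda)$, vanishes for $|t|\ge K/(2\lambda)$, and has $|\chi'|\le8\lambda/K$. We have $\beta\le2\lambda$ for $|t|\le1/\lambda$, and $\beta\ge K\lambda/4$ on the support of $\chi'$. Hence
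\[
\frac2\lambda e^{-4\lambda}\|z(t')\|_\M^2\le e^{C\lambda}\Big(\int_I\|z\|^2_{\M_0}dt+8\lambda e^{-K\lambda/2}\|z(t'+K/\lambda)\|_\M^2\Big).
\]
Fixing $K$ large, we obtain for some $C_1\ge1$
\begin{equation}\label{step}
\|z(t')\|_\M^2\le e^{C_1\lambda}\int_I\|z\|_{\M_0}^2dt+e^{-2\lambda}\|z(t'+K/\lambda)\|_\M^2 .
\end{equation}

We iterate \eqref{step} as in the telescoping form \cite{Mi} of the Lebeau--Robbiano method, except that the parameter stops growing at $\lambda^*$. Put $\lambda_*=\lambda_1+4K(C_1+1)/T$. If $\lambda^*<\lambda_*$, then $T(\lambda^*)^2\le C(T+1/T)$, and the claim follows from $\|z(0)\|_\M\le\|z(T)\|_\M$. Otherwise set
\[
\tau_j=\min\big((1+1/C_1)^j\lambda_*,\lambda^*\big),\qquad t_0=0,\qquad t_{j+1}=t_j+K/\tau_j ,
\]
and let $J$ be the last index with $t_J\le T$. Then
\[
\|z(0)\|_\M^2\le\sum_{j<J}e^{C_1\tau_j-2\sum_{l<j}\tau_l}\int_{t_j}^{t_{j+1}}\|z\|_{\M_0}^2dt+e^{-2\sum_{l<J}\tau_l}\|z(T)\|_\M^2 .
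\]
Since $C_1(\tau_{l+1}-\tau_l)\le\tau_l$, every coefficient in the first sum is at most $e^{C_1\lambda_*}$. The steps with $\tau_j<\lambda^*$ have total length at most $T/4$, and $t_J\ge3T/4$. So at least $T\lambda^*/(2K)$ steps have $\tau_j=\lambda^*$. The last coefficient is therefore at most $e^{-T(\lambda^*)^2/K}$.
\end{proof}

\subsection{Controllability of the stochastic system}

We use the penalized HUM method \cite{Bo} for each sample point and then take conditional expectations. The second step is the adapted lifting of L\"u and Wang \cite{LW2}. We include the argument in order to track the constants.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\omega$, and let $\mathcal U(t,t')$ be the propagator of $\partial_ty=\cL^*y$. Define
\[
\Lambda=\int_0^T\mathcal U(T,t)\chi_{\M_0}\mathcal U(T,t)^*dt,\qquad z_T=(\Lambda+\phi)^{-1}\mathcal U(T,0)y_0,\qquad z(t)=\mathcal U(T,t)^*z_T .
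\]
Let $\tilde u=-\chi_{\M_0}z$, and let $\tilde y$ solve $\partial_t\tilde y=\cL^*\tilde y+\tilde u$ with $\tilde y(0)=y_0$. These formulas are measurable in $(t,\omega)$. We have $\tilde y(T)=\phi z_T$ and, by Theorem \ref{obs},
\[
\mathcal Q:=\int_0^T\|\tilde u\|_{\M_0}^2dt+\phi\|z_T\|_\M^2=(y_0,z(0))_\M\le\|y_0\|_\M(C_T\mathcal Q)^{1/2}.
\]
Combining this with \eqref{energy}, and increasing the constant $C$ in $C_T$, we get
\begin{equation}\label{path}
\int_0^T\big(\|\tilde u\|_{\M_0}^2+\|\tilde y\|_{H^1_h}^2\big)dt+\phi^{-1}\|\tilde y(T)\|_\M^2\le C_T\|y_0\|_\M^2 .
\end{equation}

Let $y$ and $u$ be progressively measurable versions of $\E[\tilde y(t)|\mathcal F_t]$ and $\E[\tilde u(t)|\mathcal F_t]$. By Jensen's inequality they satisfy \eqref{path} in expectation. For fixed $h$ the matrices $\cL^*(t)$ are bounded and adapted. Hence, for $t'<t''$,
\[
\E[y(t'')-y(t')\mid\mathcal F_{t'}]=\E\Big[\int_{t'}^{t''}(\cL^*\tilde y+\tilde u)dt\Bigm|\mathcal F_{t'}\Big]=\E\Big[\int_{t'}^{t''}(\cL^*y+u)dt\Bigm|\mathcal F_{t'}\Big].
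\]
So $y(t)-y_0-\int_0^t(\cL^*y+u)$ is a square integrable martingale that starts at zero. It equals $\int_0^tY\,dW$ for some $Y\in L^2_{\mathbb F}(0,T;L^2_h(\M))$. Thus the continuous version of $y$ solves \eqref{sys} with $v=Y-a_3y$. It\^o's formula gives
\[
\E\int_0^T\|Y\|_\M^2dt=\E\|y(T)\|_\M^2-\E\|y_0\|_\M^2-2\E\int_0^T(\cL^*y+u,y)_\M\,dt .
\]
By \eqref{energy} and \eqref{path}, both this quantity and $\E\int_0^T\|a_3y\|_\M^2dt$ are at most $C\,C_T\,\E\|y_0\|_\M^2$. This proves \eqref{goal}.
\end{proof}

\begin{remark}
Let $(z,Z)$ solve the backward equation $dz+\cL z\,dt=-a_3Z\,dt+Z\,dW$, with square integrable terminal value. Pair it with the controlled solution that starts from $y_0=z(0)$. Under the hypotheses of Theorem \ref{main}, this gives the corresponding extension of the observability inequality of \cite{LPP}:
\[
\E\|z(0)\|_\M^2\le2C_T\Big(\E\int_0^T\big(\|z\|_{\M_0}^2+\|Z\|_\M^2\big)dt+\phi\,\E\|z(T)\|_\M^2\Big).
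\]
\end{remark}

\begin{corollary}\label{nec}
Suppose that the Assumption holds with $a_{1i}=a_2=0$, and let a set $\M_0$ be given for each $h$. Then \eqref{sys} is $\phi$-null controllable at time $T$ for some $\phi(h)\to0$ if and only if $\liminf_{h\to0}h^n\#\M_0>0$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{main} with $\rho=h$. For necessity, let $y_0=\psi$ be a normalized first eigenfunction of $-\cL_0$. Its eigenvalue is at most $n\pi^2\Gamma$, so $\psi$ is bounded in $H^1_h$. Lemma \ref{sob} with $a=\chi_{\M_0}$ gives $\|\psi\|_{\M_0}\le C(h^n\#\M_0)^{1/(2n)}$. If the controls satisfy the first bound in \eqref{goal}, Duhamel's formula yields
\[
\E(y(T),\psi)_\M\ge e^{-n\pi^2\Gamma T}-C(TC_T)^{1/2}(h^n\#\M_0)^{1/(2n)} .
\]
By the second bound the left side tends to zero. So $h^n\#\M_0$ stays away from zero.
\end{proof}

\section{Concluding remarks}\label{s4}

Theorem \ref{main} bounds the cost of $\phi$-null controls in terms of the proportion of controlled nodes. The arrangement of the nodes enters only in the bound for the remainder. That bound has the optimal order in $h$ when $\rho$ is fixed. We do not know whether $\alpha_n$ is optimal when $\rho=h$. In particular, for $n\ge3$ we do not know whether the remainder $e^{-c/h}$ can be reached from every set of positive density.

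The reflection in Section \ref{ss1} uses the shape of the cube and the diagonal form of the diffusion. Other domains would need a version of Lemma \ref{var} near the boundary. Control sets that depend on time, and the semilinear systems of \cite{LPP2}, are not covered here. As in \cite{LPP}, the control $v$ acts on the whole grid.

\appendix

\section{Lower order terms and local estimates}\label{aA}

\begin{lemma}\label{sob}
Let $f,g$ be finitely supported functions on $h\mathbb Z^n$, let $\kappa\ge1$, and put $\|g\|_\kappa^2=\kappa^2\|g\|_{L^2_h}^2+\sum_i\|D_ig\|_{L^2_h}^2$. Then, with $C=C(n)$,
\[
\|ag\|_{L^2_h}\le C\kappa^{-1/2}\|a\|_{L_h^{2n}}\|g\|_\kappa,\qquad\|afg\|_{L^1_h}\le C\kappa^{-1/2}\|a\|_{L_h^{2n/3}}\|f\|_\kappa\|g\|_\kappa .
\]
\end{lemma}

\begin{proof}
By equivalence of norms on one cell, the multilinear interpolant of $g$ has Lebesgue norms comparable to those of $g$. The $L^2$ norm of its gradient is at most $C\sum_i\|D_ig\|_{L^2_h}$. The Gagliardo--Nirenberg inequality therefore gives $\|g\|_{L^q_h}\le C\kappa^{\vartheta-1}\|g\|_\kappa$ whenever $\vartheta=n(\frac12-\frac1q)\in[0,1)$. Take $q=2n/(n-1)$ and $q=4n/(2n-3)$, for which $\vartheta=1/2$ and $\vartheta=3/4$, and use H\"older's inequality.
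\end{proof}

We may apply the lemma at each time on each lattice $x_0+h\mathbb Z^n$, and then integrate in $t$ and in $x_0$ over one cell. For $f,g\in L^2(\R^n;\cH)$ supported in a ball of radius two, this gives
\begin{equation}\label{form}
\|a_{1i}g\|\le C\kappa^{-1/2}\|g\|_\kappa,\qquad|(a_2f,g)|\le C\kappa^{-1/2}\|f\|_\kappa\|g\|_\kappa .
\end{equation}

\subsection{Proof of Lemma \ref{local}}

Let $\psi=\chi\mathsf e$, where $0\le\chi\le1$ equals one on $B(\bar x,\ell)$, is supported in $B(\bar x,3\ell/2)$, and has $|\nabla\chi|\le C/\ell$. Then $|\nabla\psi|\le C\kappa\mathsf e$. Also $h\le\ell/10$, and $\mathsf e$ changes by a bounded factor over a distance $h$. Hence
\begin{equation}\label{comm}
\|\psi D_iU\|+\|\psi A_iD_iU\|\le2\|D_i(\psi U)\|+C\kappa\cN .
\end{equation}
The ball $B(\bar x,2\ell)$ contains a ball of radius $\ell/4$ on which $\mathsf e\ge e^{3|\eta|\ell/2}$. Since $|U|\ge\varsigma$ and $\ell^n\ge e^{-\lambda}$, we obtain
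\begin{equation}\label{source}
\|\psi F\|\le Ce^{3|\eta|\ell/2}e^{-\lambda}\varsigma\le C\cN .
\end{equation}

With $U_\pm=U(\cdot\pm\frac h2e_i)$, we have the pointwise identity
\[
\re\big(D_iU,D_i(\psi^2U)\big)_\cH=|D_i(\psi U)|^2-(D_i\psi)^2\re(U_+,U_-)_\cH .
\]
Pair \eqref{eqU} with $\psi^2U$ and take real parts. This identity, \eqref{normal} and \eqref{form}--\eqref{source} give
\[
\|\psi U\|_\kappa^2\le C\kappa^2\cN^2+C\kappa^{-1/2}\big(\|\psi U\|_\kappa+\kappa\cN\big)\|\psi U\|_\kappa .
\]
Since $\kappa\ge\lambda_0$, a large $\lambda_0$ yields $\|\psi U\|_\kappa\le C\kappa\cN$. With \eqref{comm} this proves \eqref{cacc}.

For \eqref{freeze}, write
\[
(\cT-\bar\cL)U=\sum_iD_i\big((\gamma_i^h-\gamma_i(\bar x))D_iU\big)+\mathcal B\re U+F
\]
and pair with $\mathsf eg=\psi g$. On $B(\bar x,\ell)$ we have $|\gamma_i^h-\gamma_i(\bar x)|\le C\ell$. Moreover $\|\mathsf e^{-1}D_i(\mathsf eg)\|\le C\|g\|_\kappa$. After summation by parts, \eqref{cacc} bounds the first term by $C\ell\kappa\cN\|g\|_\kappa$. By \eqref{form} and \eqref{comm}, the second is at most $C\kappa^{1/2}\cN\|g\|_\kappa$. By \eqref{source}, the third is at most $C\cN\|g\|$. \qed

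\section{Proofs of the intermediate results}\label{aB}

\subsection{Proof of Lemma \ref{balls}}

Fix $r$. As in \cite{FI}, take a smooth $\psi:\T\to[0,1]$ with no critical point outside $B(0,r/2)$. It is obtained by moving the critical points of a Morse function into that ball by a diffeomorphism.

Suppose that the lemma is false. Then for each integer $j\ge1$ there are data and a point $y$ with
\[
e^{2j}\le\lambda\le e^{-2j}/h,\qquad\mu(B(y,r))<\exp(-e^{2j}\lambda)\,\mu(\T).
\]
Define
\[
\varphi(x)=\lambda e^{j\psi(x-y)},\qquad s(x)=\frac1{j^2\varphi(x)},\qquad I(x)=\int_{B(x,\sqrt{s(x)})}e^{2\varphi}d\mu,
\]
and let $\bar x$ maximize $I$ on $\T$. Since $\lambda^{-2}\le s(x)\le(j^2\lambda)^{-1}$, we have $I(\bar x)\ge c\lambda^{-n}\mu(\T)$. For large $j$ this excludes $\bar x\in B(y,r/2)$, because there $I\le e^{2\lambda e^j}\mu(B(y,r))$.

Put $s=s(\bar x)$ and $\eta=\nabla\varphi(\bar x)$. Then $|\eta|\asymp j\varphi(\bar x)$. Hence
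\[
s|\eta|\le C/j,\qquad s|\eta|^2\ge c\lambda,\qquad h|\eta|\le Cje^{-j},\qquad\lambda/|\eta|\le C/j,
\]
and \eqref{regime} holds. In the coordinates \eqref{coord}, locally uniformly in $z$, we have $s(x)/s\to1$ and
\[
\varphi=\varphi(\bar x)+k\,\nu\cdot z+\frac\varkappa2(\nu\cdot z)^2+o(1),\qquad\varkappa=\lim\sum_i\gamma_i(\bar x)\,\partial_i\psi(\bar x-y)^2>0 .
\]

Consider the measures $e^{2\varphi}\mu/I(\bar x)$ in the variable $z$. The closed ball $|z|\le\sqrt\Gamma$ has mass at least one. By maximality of $I(\bar x)$, each fixed ball of radius $(2\Gamma)^{-1/2}$ eventually has mass at most one. So a subsequence converges vaguely to a measure $\pi\ne0$ whose mass on unit balls is uniformly bounded. Lemma \ref{limit} applies with $\mathfrak m=e^{-\varkappa(\nu\cdot z)^2}\pi$. Choose
\[
d=0,\qquad\Phi=\frac\varkappa2(\nu\cdot z)^2-\frac\varkappa4\sqrt{1+|z|^2}.
\]
The integrability condition holds, and $\cZ\bar\cZ\Phi\ge\varkappa/2$. This contradicts \eqref{horm}. \qed

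\subsection{Proof of Lemma \ref{center}}

In this proof $C$ depends only on $n$ and $\Gamma$. We take $c_r$ small, and note that $s\le c_r^2$. On $B(y,r)$ we have $|X|^2\le\Gamma r^2/s$. Lemma \ref{balls} gives
\[
H\ge e^{-\Gamma r^2/(2s)-C_r\lambda}\mu(\T)\ge e^{-\Gamma r^2/s}\mu(\T).
\]
By periodicity, $\int e^{-|X|^2/4}d\mu\le C\mu(\T)$. With $R^2=8\Gamma r^2/s$, it follows that
\[
\langle e^{|X|^2/4}\rangle\le Ce^{\Gamma r^2/s}\le e^{R^2/4}.
\]
Jensen's inequality gives $m\le R^2$, that is, $sm\le8\Gamma r^2$. We also get $\langle(|X|^2-R^2)_+^2\rangle\le32$. The function $\min(X_i^2,R^2)$ is $2R$-Lipschitz in $X_i$. Therefore $\Var(X_i^2)\le8R^2\Sigma+64$, and so
\begin{equation}\label{tail}
s\Var(X_i^2)\le Cr^2(1+\Sigma).
\end{equation}

At a point $y$ where all the $\gamma_i$ are differentiable, put
\[
Y_j=-\tfrac12\sqrt{s\gamma_j(y)}\,\partial_{y_j}|X|^2=X_j+\sum_i\epsilon_{ij}X_i^2,\qquad\epsilon_{ij}=\tfrac12\sqrt{s\gamma_j(y)}\,\partial_j\log\gamma_i(y).
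\]
Then $|\epsilon_{ij}|\le C\sqrt s$. By \eqref{tail} and $sm\le C$,
\[
\Var(Y_j-X_j)\le Cr^2(1+\Sigma),\qquad\Var(Y_j)\le C(1+\Sigma),\qquad|\langle Y_j\rangle|\le C\sqrt m .
\]
Differentiating under the integral sign gives
\[
\dv\mathbf b=\sum_j\Cov(X_j,Y_j)-n,\qquad\mathbf b\cdot\nabla m=\sum_j\langle X_j\rangle\big(\Cov(|X|^2,Y_j)-2\langle Y_j\rangle\big).
\]
We have $|\langle X_j\rangle|\le\sqrt m$ and $\Var(|X|^2)=2m\cV$. The two remaining claims now follow from the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{bounded}}

Suppose that the lemma is false. Then there is a sequence with $s\ge e^{-2\lambda/n}$, $m(y,s)\le M$ and $|E|\ge\delta'|B(y,\sqrt s)|$, along which $h^2/s$, $\lambda^2s$ and $\mu(E)/H$ tend to zero. Put $z=(x-y)/\sqrt s$ and $V=s^{n/4}H^{-1/2}U$, and write $B_R=\{|z|<R\}$. The definition of $H$ and Chebyshev's inequality give
\[
\int_{B_R}|V|^2dz\le e^{\Gamma R^2/2},\qquad\int_{|z|^2\le2\Gamma M}|V|^2dz\ge\frac12 .
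\]

We use Lemma \ref{local} with $\eta=0$, $\kappa=s^{-1/2}$ and $\ell$ a large fixed multiple of $\sqrt s$. By \eqref{cacc},
\begin{equation}\label{transl}
\|V(\cdot+\sigma)-V\|_{L^2(B_R)}\le C(R)\big(|\sigma|+h/\sqrt s\big)\qquad\text{for }|\sigma|\le1 .
\end{equation}
The scalar functions $|V|$ satisfy the same bound. By the Riesz--Kolmogorov theorem, a subsequence of $|V|^2$ converges in $L^1_{\rm loc}(\R^n)$ to a function $\varpi\ge0$ that is not identically zero. We claim that $\varpi$ is real analytic.

Let $V^\epsilon$ be the mollification of $V$ in $z$ at a fixed scale $\epsilon\le1$. By \eqref{freeze}, $s(\cT-\bar\cL)V$ is $O(s^{1/4})$ in $H^{-1}_{\rm loc}(\R^n_z;\cH)$. Second differences of the mollifier converge to its second derivatives. So, for every multi-index $\mathbf a$,
\[
\Big(s\cT-\sum_i\gamma_i(y)\partial_{z_i}^2\Big)\partial^{\mathbf a}V^\epsilon\to0\qquad\text{in }L^2_{\rm loc}(\R^n;\cH).
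\]
The symmetric part $s\beta'$ of $s\cT$ tends to zero uniformly. The usual Caccioppoli argument therefore gives, for $R<R'$,
\[
\limsup\|\nabla\partial^{\mathbf a}V^\epsilon\|_{L^2(B_R)}\le\frac C{R'-R}\limsup\|\partial^{\mathbf a}V^\epsilon\|_{L^2(B_{R'})},
\]
with $C=C(n,\Gamma)$. Iterating over $|\mathbf a|$ equal steps between $B_R$ and $B_{R+1}$, we get
\[
\limsup\|\partial^{\mathbf a}V^\epsilon\|_{L^2(B_R)}\le C(R)(C|\mathbf a|)^{|\mathbf a|},
\]
uniformly in $\epsilon$. By the Leibniz rule, the upper limit of $\|\partial^{\mathbf a}|V^\epsilon|^2\|_{L^1(B_R)}$ is at most $C(R)^2(2C|\mathbf a|)^{|\mathbf a|}$. By \eqref{transl}, the upper limit of $\||V^\epsilon|^2-\varpi\|_{L^1(B_R)}$ tends to zero with $\epsilon$. Consequently
\[
\Big|\int\varpi\,\partial^{\mathbf a}f\,dz\Big|\le C(R)^2(2C|\mathbf a|)^{|\mathbf a|}\|f\|_\infty\qquad\text{for all }f\in C_c^\infty(B_R).
\]
Sobolev embedding turns these bounds into pointwise bounds of the same type, at the cost of a fixed number of derivatives. This proves the claim.

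A nonzero analytic function on $\R^n$ vanishes only on a null set, so $\varpi>0$ almost everywhere. Its integrals over subsets of $B_1$ of measure at least $\delta'|B_1|$ are then bounded below by a positive constant. Since $|V|^2\to\varpi$ in $L^1(B_1)$, this contradicts $\mu(E)/H\to0$. \qed

\end{document}
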